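# The Lack of Convexity for the Semidefinite Ordering and the Stability of the Theorems of Löwner and Kraus

Claude

*Autonomous unpublished manuscript*

We extend the Aubin–Ekeland lack of convexity to matrix functions under the semidefinite ordering. Taken over all matrix sizes, it equals twice the uniform distance to the matrix convex functions, in any number of variables. The same holds for monotonicity. For functions of one variable on a compact interval we also determine the effect of the matrix size, up to the constants in the exponents. For Lipschitz functions, matrices of size $N$ give the distance with a worst-case error $e^{-\Theta(\sqrt N)}$. For continuous functions bounded by one that are exactly convex, or monotone, at size $N$, the largest possible distance is $e^{-\Theta(N)}$. As an application, for nonconvex semidefinite programs built from matrix functions, a single convex program provides bounds of Aubin–Ekeland type for the duality gap.

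*Keywords:* Lack of convexity, duality gap, semidefinite programming, matrix convex function, Löwner's theorem, Hyers–Ulam stability

## 1. Introduction

Let $Q\subset\mathbb R^n$ be a compact convex set, and let $S^m$ be the space of real symmetric matrices of size $m$, with the semidefinite ordering $\preceq$. Given continuous maps $f_0:Q\to\mathbb R$ and $F_0:Q\to S^m$, consider
$$(P)\qquad v_P=\min\{f_0(x)\mid x\in Q,\ F_0(x)\preceq0\},$$
and denote by $v_D$ the value of its Lagrangian dual.

For scalar constraints, Aubin and Ekeland [3] estimated the duality gap through the lack of convexity $\rho(f)$, the largest violation of Jensen's inequality. By means of the convex envelope one has
$$\rho(f)=\min\{r\mid \text{there is a convex } g \text{ with } f-r\le g\le f\}.\tag{1}$$
Thus the same number bounds the duality gap and measures the best convex relaxation.

Auslender [4] carried the gap estimates over to conic problems, with two limitations. He had no lack of convexity for cones other than the orthant, so his Assumption (H) requires the semidefinite constraints to be convex, as $X^2$ and $-\sqrt X$ are. Moreover, the algorithm that attains his bounds solves a nonconvex program at each iteration. This leads to three questions.

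The first is whether (1) survives for the semidefinite ordering. For a real function $f$ on an interval, let $\rho_N(f)$ and $\tau_N(f)$ be the smallest numbers such that
$$f\Big(\sum_i\lambda_iX_i\Big)\preceq\sum_i\lambda_if(X_i)+\rho_N(f)I,\qquad X\preceq Y\ \Rightarrow\ f(X)\preceq f(Y)+\tau_N(f)I$$
for all convex combinations and all matrices of size $N$ with spectra in the interval. Let $\rho_\infty$ and $\tau_\infty$ be their suprema over $N$. The theorems of Kraus [15] and Löwner [17] describe the functions for which these suprema vanish. Such functions are analytic in the interior of the interval, and no envelope is available: $t$ and $-t$ are matrix convex, but $|t|$ is not. We show in Section 2 that nevertheless
$$\rho_\infty(f)=2\operatorname{dist}(f,\text{matrix convex}),\qquad \tau_\infty(f)=2\operatorname{dist}(f,\text{matrix monotone})\tag{2}$$
in the uniform norm. No regularity is required, and the result holds for several matrix variables.

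The second question arises because the matrices in $(P)$ have a fixed size. How much of (2) do they see? For $1$-Lipschitz functions on $[0,1]$, we prove in Section 3.2 that the largest values of $\rho_\infty-\rho_N$ and of $\tau_\infty-\tau_N$ are $e^{-\Theta(\sqrt N)}$.

The third question concerns functions that satisfy Assumption (H) at size $N$, that is $\rho_N(f)=0$, and their monotone counterparts. These classes decrease strictly with $N$ [11], [12]. How fast do they approach their intersection? For continuous functions on $[0,1]$ bounded by one, we prove in Section 3.3 that the worst-case distance is $e^{-\Theta(N)}$.

In Section 4 we return to $(P)$ and remove both limitations for data built from matrix functions.

Let us indicate the closest earlier work. Scalar stability and sandwich theorems go back to Hyers and Ulam [14] and to [5], and their dual form is related to Strassen's theorem [20]. For continuous functions on compact matrix convex sets, the convex half of (2) can also be deduced, by the Hahn–Banach theorem, from the equivalence of the Choquet and dilation orders proved by Davidson and Kennedy [7]. We claim no priority for that case. Our argument is finite dimensional and covers convexity and monotonicity together. Section 3.1 adapts the interpolation approach of Löwner [17], Sparr [19], Ameur, Kaijser and Silvestrov [2] and Heinävaara [13], keeping track in addition of total variations. We have not found in the literature the general sandwich theorem of Section 2.2, the monotone half of (2), or either of the two rates.

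## 2. Theoretical results

### 2.1. Preliminaries

Fix $d\ge1$. Operations on $d$-tuples of matrices, and the ordering between them, are understood componentwise.

- A *domain* is a set $\mathcal D=\bigcup_N\mathcal D_N$, with $\mathcal D_N\subset(S^N)^d$, that is closed under direct sums and under $X\mapsto U^TXU$ for orthogonal $U$.
- A domain is *matrix convex* if $V^TXV\in\mathcal D$ whenever $X\in\mathcal D$ and $V^TV=I$.
- A *matrix function* is a map $F$ sending each $\mathcal D_N$ into $S^N$, such that $F(X\oplus Y)=F(X)\oplus F(Y)$ and $F(U^TXU)=U^TF(X)U$ for orthogonal $U$.

Symmetric noncommutative polynomials are matrix functions, and so are functions of commuting tuples. If $d=1$ and $\mathcal D$ consists of the matrices with spectrum in an interval, the matrix functions are exactly the maps $X\mapsto f(X)$.

If $V$ is the block column with entries $\sqrt{\lambda_i}\,I$, then
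$$\sum_i\lambda_iX_i=V^T\Big(\bigoplus_iX_i\Big)V.\tag{3}$$
Hence each level of a matrix convex domain is convex.

**Definition 2.1.** The *lack of convexity* $\rho_N(F)$ of a matrix function on a matrix convex domain is the least $r\in[0,\infty]$ such that $F(\sum\lambda_iX_i)\preceq\sum\lambda_iF(X_i)+rI$ for all finite convex combinations in $\mathcal D_N$. On any domain, the *lack of monotonicity* $\tau_N(F)$ is the least $r\in[0,\infty]$ such that $F(X)\preceq F(Y)+rI$ whenever $X\preceq Y$ in $\mathcal D_N$. We set $\rho_\infty=\sup_N\rho_N$ and $\tau_\infty=\sup_N\tau_N$. The function is *matrix convex* if $\rho_\infty(F)=0$, and *matrix monotone* if $\tau_\infty(F)=0$.

The next lemma uses the classical reflection argument for the inequality of Davis [8].

**Lemma 2.2.** *Let $\mathcal D$ be matrix convex, and suppose that*
$$F\Big(\frac{X+Y}2\Big)\preceq\frac{F(X)+F(Y)}2+rI\qquad\forall X,Y\in\mathcal D_N.\tag{4}$$
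*Then $F(V^TYV)\preceq V^TF(Y)V+rI$ whenever $Y\in\mathcal D_N$ and $V^TV=I$.*

**Proof.** The case of a square $V$ is clear. Otherwise complete $V$ to an orthogonal matrix $(V\ W)$ and set $U=VV^T-WW^T$. In this basis, $(Y+UYU)/2$ equals $V^TYV\oplus W^TYW$. Apply (4) to $Y$ and $UYU$, multiply by $V^T$ on the left and by $V$ on the right, and use $UV=V$. □

### 2.2. A sandwich theorem

A *comparison* on a domain $\mathcal D$ is a reflexive and transitive relation $\lhd$ between pairs $(X,\xi)$, where $X\in\mathcal D_N$ and $\xi\in\mathbb R^N$ for some $N$, with the following properties.

- $(X,\xi)\lhd(U^TXU,U^T\xi)$ for orthogonal $U$.
- If $(X,\xi)\lhd(Y,\eta)$ and $c\ge0$, then $(X,c\xi)\lhd(Y,c\eta)$.
- If $(X,\xi)\lhd(Y,\eta)$ and $(X',\xi')\lhd(Y',\eta')$, then $(X\oplus X',\xi\oplus\xi')\lhd(Y\oplus Y',\eta\oplus\eta')$.

**Theorem 2.3.** *Let $\lhd$ be a comparison, and let $F_1,F_2$ be matrix functions such that*
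$$(X,\xi)\lhd(Y,\eta)\ \Rightarrow\ \langle F_1(X)\xi,\xi\rangle\le\langle F_2(Y)\eta,\eta\rangle.\tag{5}$$
*Then there is a matrix function $G$ with $F_1\preceq G\preceq F_2$ such that*
$$(X,\xi)\lhd(Y,\eta)\ \Rightarrow\ \langle G(X)\xi,\xi\rangle\le\langle G(Y)\eta,\eta\rangle.\tag{6}$$

**Proof.** *i) Reduction to finitely many conditions.* By reflexivity $F_1\preceq F_2$, so the product over $X\in\mathcal D$ of the order intervals $[F_1(X),F_2(X)]$ is nonempty and compact. Each requirement on $G$ is a closed condition involving at most three tuples. It therefore suffices to define $G$ on a finite list of tuples, compatibly with direct sums and conjugations, so that finitely many instances of (6) hold.

Let $Z$ be the direct sum of the list. Let $\mathcal A$ be the unital algebra generated by the components of $Z$, and $\mathcal A_s$ its symmetric part. Let $\mathcal D'$ consist of the orthogonal conjugates of direct sums of listed tuples. If $a=p(Z)$ for a noncommutative polynomial $p$, then $a(X):=p(X)$ is well defined for $X\in\mathcal D'$. For $a\in\mathcal A_s$ this is a matrix function on $\mathcal D'$.

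The matrix $a_k:=F_k(Z)$ commutes with the orthogonal elements of the commutant of $\mathcal A$. These elements span the commutant: use spectral reflections for its symmetric elements and exponentials for its skew ones. By the bicommutant theorem $a_k\in\mathcal A_s$, and then $F_k(X)=a_k(X)$ on $\mathcal D'$.

*ii) A relation between functionals.* A pair $(X,\xi)$ with $X\in\mathcal D'$ defines the positive functional $a\mapsto\langle a(X)\xi,\xi\rangle$ on $\mathcal A_s$. Every positive functional arises in this way, because it has the form $a\mapsto\operatorname{tr}(ba)$ with $b\succeq0$.

Write $\alpha\lhd\beta$ if $\alpha$ and $\beta$ are defined by two such pairs with $(X,\xi)\lhd(Y,\eta)$. This relation is reflexive, additive and positively homogeneous. Let us show that it is transitive.

Suppose that $(X,\xi)\lhd(Y,\eta)$ and $(Y',\eta')\lhd(W,\zeta)$, where $(Y,\eta)$ and $(Y',\eta')$ define the same functional. Then $\|p(Y)\eta\|=\|p(Y')\eta'\|$ for every $p$. Hence
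$$p(Y)\eta\oplus0\ \mapsto\ 0\oplus p(Y')\eta'$$
is an isometry between two mutually orthogonal invariant subspaces of $Y\oplus Y'$. Exchange these subspaces by this isometry and fix the orthogonal complement of their sum. The resulting orthogonal matrix commutes with $Y\oplus Y'$. Therefore
$$(X\oplus Y',\xi\oplus0)\lhd(Y\oplus Y',\eta\oplus0)\lhd(Y\oplus Y',0\oplus\eta')\lhd(Y\oplus W,0\oplus\zeta),$$
which proves transitivity.

*iii) Separation.* The selected instances of (6) define a polyhedral cone
$$M=\{a\in\mathcal A_s\mid\alpha_i(a)\le\beta_i(a)\ \ \forall i\},\qquad\text{with }\alpha_i\lhd\beta_i.$$
We need $a\in M$ with $a_1\preceq a\preceq a_2$. Suppose that there is none. By compactness, there is $\varepsilon>0$ such that no $a\in M$ makes both $a-a_1+\varepsilon I$ and $a_2+\varepsilon I-a$ positive definite. Separation gives positive functionals $\mu,\nu$, not both zero, with
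$$\mu(a-a_1+\varepsilon I)+\nu(a_2+\varepsilon I-a)\le0\qquad\forall a\in M.$$
Taking $a=0$ yields
$$\mu(a_1)>\nu(a_2).\tag{7}$$
Since $M$ is a cone, $\nu-\mu$ is nonnegative on $M$. By Farkas' lemma $\nu-\mu=\beta-\alpha$, where $\alpha=\sum c_i\alpha_i$, $\beta=\sum c_i\beta_i$ and $c_i\ge0$. Thus
$$\mu+\alpha\ \lhd\ \mu+\beta=\nu+\alpha.$$

We remove $\alpha$ by the repetition argument behind the cancellation law of [16]. Additivity and transitivity give, by induction, $k\mu+\alpha\lhd k\nu+\alpha$ for every integer $k\ge1$. By (5),
$$k\mu(a_1)+\alpha(a_1)\le k\nu(a_2)+\alpha(a_2).$$
Letting $k\to\infty$ contradicts (7). □

### 2.3. The lack of convexity as a distance

**Theorem 2.4.** *Let $F$ be a matrix function on a domain $\mathcal D$, and let $0\le r<\infty$.*

*i) If $\mathcal D$ is matrix convex, the following are equivalent:*

- *(a) inequality (4) holds for every $N$;*
- *(b) $\rho_\infty(F)\le r$;*
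- *(c) there is a matrix convex $G$ with $F-rI\preceq G\preceq F$.*

*ii) We have $\tau_\infty(F)\le r$ if and only if there is a matrix monotone $G$ with $F-rI\preceq G\preceq F$.*

**Proof.** *i)* The implications (c)⇒(b)⇒(a) are immediate. Assume (a). Declare $(X,\xi)\lhd(Y,\eta)$ when there is $V$ with $V^TV=I$, $X=V^TYV$ and $V\xi=\eta$. This is a comparison. By Lemma 2.2, the functions $F_1=F-rI$ and $F_2=F$ satisfy (5). The function $G$ of Theorem 2.3 satisfies $G(V^TYV)\preceq V^TG(Y)V$, so it is matrix convex by (3).

*ii)* Apply Theorem 2.3 to the same $F_1,F_2$, declaring now $(X,\xi)\lhd(Y,\eta)$ when $X\preceq U^TYU$ and $U\xi=\eta$ for an orthogonal $U$. The converse is immediate. □

Replacing $G$ by $G+\frac r2I$ gives (2), and the distance is attained when it is finite.

**Remark 2.5.** For scalar functions of $d$ variables, passing from a two-point inequality to a convex approximation costs a factor of order $\log d$ [9]. In Theorem 2.4 nothing is lost, whatever $d$ is. Part *ii)* applies in particular to commuting tuples, the setting of the globally operator monotone functions of [1].

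## 3. Matrices of a fixed size

In this section $d=1$ and the interval is $[0,1]$. We treat two cases together.

- For $\ell=1$, we set $D_N=\tau_N$, and $\mathcal C_1$ is the cone of matrix monotone functions.
- For $\ell=2$, we set $D_N=\rho_N$, and $\mathcal C_2$ is the cone of matrix convex functions.

We write $\|f\|$ for the uniform norm and $\|\sigma\|$ for the total variation of a measure. The letter $C$ denotes absolute constants. The number $D_N(f)$ is nondecreasing in $N$, does not exceed the oscillation of $f$, and is unchanged when a polynomial of degree less than $\ell$ is added to $f$. By Theorem 2.4,
$$D_\infty(f)=2\operatorname{dist}(f,\mathcal C_\ell).$$

For $z\notin[0,1]$, the function
$$t\mapsto\frac{(\operatorname{sgn}z)^{\ell-1}}{z-t}\tag{8}$$
belongs to $\mathcal C_\ell$. For $z=-\lambda<0$ it equals $\kappa_\lambda(t):=(-1)^\ell/(t+\lambda)$.

We also use the classical integral representations ([6], Chapter V), after a change of variables. Let $\mathcal H$ be the set of functions
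$$H(x)=\int_{[0,\infty]}K_x(\lambda)\,dm(\lambda),\qquad K_x(\lambda)=\frac{x(1+\lambda)}{x+\lambda},\quad x>0,$$
where $m$ is a finite nonnegative measure. Set $w_1(t)=1$ and $w_2(t)=t-1$. Let $p_g$ be the constant $g(0)$ if $\ell=1$, and the affine interpolant of $g$ at $0$ and $1$ if $\ell=2$. Every $g\in\mathcal C_\ell$ can be written
$$g(t)=p_g(t)+w_\ell(t)\,H\Big(\frac t{1-t}\Big),\qquad0<t<1,\quad H\in\mathcal H.\tag{9}$$
Conversely, a bounded function of this form, with any polynomial of degree less than $\ell$ in place of $p_g$, extends continuously to an element of $\mathcal C_\ell$.

### 3.1. Reduction to finite sets

A *test* is a finitely supported signed measure $\sigma=\sum\sigma_i\delta_{t_i}$ on $[0,1]$ that vanishes on the polynomials of degree less than $\ell$ and is nonnegative on the functions (8). Equivalently, the rational function
$$r_\sigma(z)=\sum_i\frac{\sigma_i}{z-t_i}$$
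is $O(z^{-\ell-1})$ at infinity and satisfies $(\operatorname{sgn}z)^{\ell-1}r_\sigma(z)\ge0$ outside $[0,1]$.

For a finite set $T$, put $\omega_T(z)=\prod_{t\in T}(z-t)$. A test is *elementary on $T$* if $r_\sigma=q^2/\omega_T$, where $|T|=2n+\ell-1$ and $q$ is a real polynomial of degree less than $n$.

**Lemma 3.1.** *Every test $\sigma$ is a finite sum of tests $\sigma^j$, elementary on subsets of $\operatorname{supp}\sigma\cup\{0,1\}$, with $\|\sigma\|=\sum\|\sigma^j\|$. If $\sigma$ has at most $N$ negative atoms, each $\sigma^j$ can be taken with at most $2N+1$ atoms.*

**Proof.** Let $\sigma\ne0$, and write $r_\sigma=P/\omega_S$ with $S=\operatorname{supp}\sigma$. Suppose that $P(\zeta)=0$ for some $\zeta\in(0,1)$. Then $\zeta\notin S$. Let $a<\zeta<b$ be its neighbours in $S\cup\{0,1\}$, and write $\zeta=\theta a+(1-\theta)b$. We have
$$r_\sigma=\theta\,r_\sigma\frac{z-a}{z-\zeta}+(1-\theta)\,r_\sigma\frac{z-b}{z-\zeta}.$$
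Both fractions are bounded at infinity and nonnegative outside $(a,b)$. So both terms define tests, and their atoms have the same signs as those of $\sigma$. In lowest terms, their numerators have fewer zeros in $(0,1)$. By induction we may assume that $P$ has no zero in $(0,1)$.

The residues $P(t)/\omega_S'(t)$ now alternate in sign along $S$. This gives the bound $2N+1$.

The real zeros of $P$ outside $[0,1]$ have even multiplicity. If $0$ or $1$ is a zero of odd multiplicity, it is not in $S$, and we multiply numerator and denominator by the corresponding linear factor. We obtain $r_\sigma=\tilde P/\omega_T$ with $\tilde P$ of constant sign on $\mathbb R$. The sign condition for $z>1$ gives $\tilde P\ge0$. The one for $z<0$ gives $|T|=2n+\ell-1$ for some $n$. The decay at infinity gives $\deg\tilde P\le2n-2$.

Finally write $\tilde P=q_1^2+q_2^2$. The residues of $q_1^2/\omega_T$ and $q_2^2/\omega_T$ never have opposite signs, so the total variations add. □

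**Lemma 3.2.** *Let $f:[0,1]\to\mathbb R$ be bounded.*

*i) If $\sigma$ is a test and $|\operatorname{supp}\sigma\cup\{0,1\}|\le2N-1$, then $\sigma(f)\ge-\frac12\|\sigma\|D_N(f)$. In particular, tests are nonnegative on $\mathcal C_\ell$.*

*ii) $D_N(f)\le\sup\{-\sigma(f)\mid\sigma\text{ a test with at most }2N+1\text{ atoms},\ \|\sigma\|\le2\}$.*

*iii) If $\{0,1\}\subset S\subset[0,1]$ and $3\le|S|\le2N-1$, there is $g\in\mathcal C_\ell$ with $f-D_N(f)\le g\le f$ on $S$.*

**Proof.** *i)* By Lemma 3.1 we may assume that $r_\sigma=q^2/\omega_T$ with $|T|=2n+\ell-1\le2N-1$. Factor $\omega_T=\omega_-\omega_+$, where the roots $a_1,\dots,a_n$ of $\omega_-$ are the points of $T$ at which $\omega_T'<0$. By interlacing, there are $b_i>0$ and $c\in\mathbb R$ such that
$$\frac{\omega_+}{\omega_-}=1-\sum_i\frac{b_i^2}{z-a_i}\quad(\ell=1),\qquad\frac{\omega_+}{\omega_-}=z-c-\sum_i\frac{b_i^2}{z-a_i}\quad(\ell=2).$$
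Let $A=\operatorname{diag}(a_i)$, and set
$$B=A+bb^T,\ \ V=I\quad(\ell=1),\qquad B=\begin{pmatrix}A&b\\b^T&c\end{pmatrix},\ \ V=\begin{pmatrix}I\\0\end{pmatrix}\quad(\ell=2).$$
The matrix $B$ has size at most $N$ and characteristic polynomial $\omega_+$. The rank-one inversion formula, or the Schur complement formula, gives
$$V^T(zI-B)^{-1}V-(zI-A)^{-1}=\frac{\omega_-}{\omega_+}\,(zI-A)^{-1}bb^T(zI-A)^{-1}.$$
By partial fractions, choose $\xi$ with $\langle(zI-A)^{-1}b,\xi\rangle=q/\omega_-$. The quadratic form of the right side at $\xi$ is then $r_\sigma$.

Hence $\sigma$ is the spectral measure of $B$ at $V\xi$ minus that of $A$ at $\xi$. The two spectra are disjoint, so $\|\sigma\|=2\|\xi\|^2$. Using Lemma 2.2 when $\ell=2$, we get
$$\sigma(f)=\langle(V^Tf(B)V-f(A))\xi,\xi\rangle\ge-D_N(f)\|\xi\|^2.$$

*ii)* Fix a unit vector and denote by $\mu_X$ the spectral measure of $X$ at this vector. By definition, $D_N(f)$ is the supremum of $-\sigma(f)$ over unit vectors and over the measures
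$$\sigma=\mu_Y-\mu_X,\ \ X\preceq Y\quad(\ell=1),\qquad\sigma=\sum_i\lambda_i\mu_{X_i}-\mu_{\sum\lambda_iX_i}\quad(\ell=2).$$
These are tests with $\|\sigma\|\le2$ and at most $N$ negative atoms. Apply Lemma 3.1.

*iii)* Let $\mathcal G\subset\mathcal C_\ell$ be the convex cone generated by the functions (8) and the polynomials of degree less than $\ell$. Suppose that the closure of $\mathcal G|_S$ misses the box $[f-D_N(f),f]\subset\mathbb R^S$. Strict separation gives a test on $S$ with $\sigma(f)+\frac12\|\sigma\|D_N(f)<0$, contrary to *i)*.

So a sequence in $\mathcal G$ converges on $S$ to a point of the box. Since $S$ contains $0$, $1$ and an interior point, monotonicity or convexity makes this sequence uniformly bounded. Any pointwise cluster point is the required $g$. □

Parts *i)* and *ii)* imply
$$D_\infty(f)=\sup\{-\sigma(f)\mid\sigma\text{ a test},\ \|\sigma\|\le2\}.\tag{10}$$

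### 3.2. Lipschitz functions

Let $n\ge2$ and $I_n=[2^{-n-1},1-2^{-n-1}]$. The points $2^{-j}$ and $1-2^{-j}$ divide $I_n$ into $2n$ intervals. Let $E_n$ be the space of functions that are polynomials of degree less than $n$ on each interval of this partition. Its dimension is $2n^2$. Let $\Pi$ denote Taylor expansion of degree $n-1$ at the centre of each interval.

**Lemma 3.3.** *If $g\in\mathcal C_\ell$, then $|g-\Pi g|\le48\cdot2^{-n}\|g\|$ on $I_n$.*

**Proof.** By (9), $g-p_g=\int k_\lambda\,dm(\lambda)$, where
$$k_\lambda(t)=\frac{t\,w_\ell(t)}{(1-u)t+u(1-t)},\qquad u=\frac\lambda{1+\lambda}.\tag{11}$$
Let $t_0$ be the centre of one of the intervals and $s=\min(t_0,1-t_0)$. The half-length of the interval is $s/3$. The denominator in (11) is at least $s$ at $t_0$, and its slope is at most $1$ in modulus. Hence $|k_\lambda(z)|\le12|k_\lambda(t_0)|$ for complex $z$ with $|z-t_0|\le2s/3$.

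All the numbers $k_\lambda(t_0)$ have the same sign, so $|g-p_g|\le24\|g\|$ on this disc. Cauchy's estimates give the result. □

**Theorem 3.4.** *Let $\ell\in\{1,2\}$ and $N\ge1$.*

*i) Every $L$-Lipschitz function $f$ on $[0,1]$ satisfies*
$$D_N(f)\le2\operatorname{dist}(f,\mathcal C_\ell)\le D_N(f)+CL\,2^{-\sqrt N}.$$

*ii) There is a $1$-Lipschitz function $f$ with $2\operatorname{dist}(f,\mathcal C_\ell)\ge D_N(f)+e^{-C\sqrt N}$.*

**Proof.** *i)* Only the second inequality needs proof. We may assume $L=1$, $f(0)=0$ and $N\ge7$. Set $n=\lfloor\sqrt{N-3}\rfloor$.

Let $\sigma$ be a test with $\|\sigma\|=2$. Its image under the increasing affine map of $[0,1]$ onto $I_n$ is again a test, and $\sigma(f)$ changes by at most $2^{-n}$. So we may assume that $\sigma$ is supported in $I_n$.

Apply Carathéodory's theorem for cones to the vector $(\sigma|_{E_n},\sigma(f),\|\sigma\|)$. It gives a signed measure $\sigma'$, on at most $2n^2+2$ of the atoms of $\sigma$, with
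$$\sigma'|_{E_n}=\sigma|_{E_n},\qquad\sigma'(f)=\sigma(f),\qquad\|\sigma'\|=2.$$
Since $\sigma'(1)=0$, its negative part has mass $1$.

The set $S=\operatorname{supp}\sigma'\cup\{0,\frac12,1\}$ has at most $2N-1$ points. Let $g$ be given by Lemma 3.2 *iii)*. We have $|g|\le2$ on $S$, and therefore $\|g\|\le6$. By Lemma 3.3 and $\sigma(g)\ge0$,
$$\sigma(f)=\sigma'(f)\ge\sigma'(g)-D_N(f)\ge\sigma(g)-C2^{-n}-D_N(f)\ge-C2^{-n}-D_N(f).$$
We conclude by (10).

*ii)* We use geometric nodes, as in Newman's construction [18]. Set $n=N+1$, $h=N^{-1/2}$, and
$$t_i=e^{-ih}\quad(1\le i\le2n+\ell+1),\qquad\lambda_j=t_{2j}\quad(1\le j\le n).$$
Let $g=\sum_j\kappa_{\lambda_j}$. Let $\sigma^*$ be the test with
$$r_{\sigma^*}(z)=\prod_j(z+\lambda_j)^2\Big/\prod_i(z-t_i).$$
It charges every node, and $\sigma^*(g)=0$.

Take $M=e^{C_1\sqrt N}$, with $C_1$ a large absolute constant. Then $M$ exceeds $4n^2$, the Lipschitz constant of $g$, and the inverse distances between nodes. It also bounds $|\kappa_\lambda|$, $|\partial_t\kappa_\lambda|$ and $|(\lambda\partial_\lambda)^2\kappa_\lambda|$ on $[0,1]$ for $\lambda\ge\lambda_n/3$. Put $\varepsilon=M^{-8}$ and $u=\sqrt\varepsilon$, so that $u\le h$.

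Let $\psi$ be the sum of the disjoint tent functions of half-width $\varepsilon$ centred at the nodes, with $\psi(t_i)=\operatorname{sgn}\sigma^*_i$. Set $f=g-\varepsilon\psi$. This function is $2M$-Lipschitz, and $D_\infty(f)\ge2\varepsilon$ by (10). We will show that
$$D_N(f)\le2\varepsilon-\varepsilon^2.\tag{12}$$
Division by $2M$ then proves the statement.

Suppose that (12) fails. By Lemma 3.2 *ii)* there is a test $\sigma$ with at most $2N+1$ atoms, $\|\sigma\|=2$ and
$$\varepsilon\sigma(\psi)-\sigma(g)>2\varepsilon-\varepsilon^2.$$
It follows that $\sigma(g)\le\varepsilon^2$ and $\sigma(\psi)\ge2-\varepsilon$.

The function $R(\lambda)=\sigma(\kappa_\lambda)$ is nonnegative, and $R(\lambda_j)\le\varepsilon^2$. By Taylor's formula in $\log\lambda$,
$$R(\lambda_je^u)\le R(\lambda_je^u)+R(\lambda_je^{-u})\le2\varepsilon^2+2Mu^2\le4M\varepsilon.$$

The atoms of $\sigma$ that do not lie in a tent of their own sign have total variation at most $\varepsilon$. Delete them, and move the other atoms to the centres of their tents. We obtain a measure $\sigma'$ with $\|\sigma'\|\ge1$, supported in a set of $2n$ nodes $y_1>\dots>y_{2n}$. If $\mu_1>\dots>\mu_{2n}$ are the points $\lambda_je^u$ and $\lambda_j$, then
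$$|\sigma'(\kappa_{\mu_a})|\le7M\varepsilon,\qquad|\log(y_a/\mu_a)|\le4h\qquad\forall a.\tag{13}$$

The entries of the inverse of the Cauchy matrix $(1/(y_i+\mu_j))$ have moduli
$$\frac{\prod_a(y_i+\mu_a)(y_a+\mu_j)}{(y_i+\mu_j)\prod_{a\ne i}|y_i-y_a|\prod_{a\ne j}|\mu_j-\mu_a|}\le4e^{16hn}\prod_{a\ne i}\frac{y_i+y_a}{|y_i-y_a|}\prod_{a\ne j}\frac{\mu_j+\mu_a}{|\mu_j-\mu_a|}.$$
Comparison with an integral gives
$$\Gamma:=\prod_{k\ge1}\coth(kh/2)\le e^{\pi^2/(4h)}.$$
The first product on the right is at most $\Gamma^2$. The second is at most $\coth(u/2)\,\Gamma^4\le3\Gamma^4/u$. So, for $C_1$ large, all the entries are at most $M/u$ in modulus. Together with (13), this gives
$$1\le\|\sigma'\|\le4n^2\cdot\frac Mu\cdot7M\varepsilon\le\frac7M,$$
a contradiction. □

### 3.3. Functions that are convex or monotone at size $N$

When $D_N(f)=0$, Lemma 3.2 *iii)* provides exact interpolants. We obtain a faster rate by using one interpolant at each scale and joining their representing measures.

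**Proposition 3.5.** *Let $n\ge1$. Suppose that $h:(0,\infty)\to\mathbb R$ agrees with an element of $\mathcal H$ on each set of at most $8n+2$ points. Then there is $H\in\mathcal H$ with*
$$|H(x)-h(x)|\le C(2/3)^n\,h(x)\qquad\forall x>0.$$

**Proof.** Every element of $\mathcal H$, and hence $h$ itself, satisfies
$$0\le h(x)\le h(y)\le(y/x)\,h(x)\qquad(x\le y).\tag{14}$$

*i) Comparison of two interpolants.* Let $H,\tilde H\in\mathcal H$, with measures $m,\tilde m$, agree with $h$ on a finite set $T$. Let $\Psi$ be a rational function, bounded at infinity, whose poles are simple and lie in $-T$. For $x>0$ outside $T$, the function $(\Psi(\lambda)-\Psi(-x))/(x+\lambda)$ is a linear combination of the functions $1/(z+\lambda)$, $z\in T$. Therefore
$$\int\Psi K_x\,d(m-\tilde m)=\Psi(-x)\,(H-\tilde H)(x).\tag{15}$$

Suppose that $x$ lies outside the convex hull of $T$, and set
$$\theta_z=\min(x/z,\,z/x),\qquad\theta=\max_{z\in T}\theta_z.$$
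By (14), both $H(x)$ and $\tilde H(x)$ are at most $h(x)/\theta$. In (15), take $\Psi=\prod_{z\in T}z/(z+\lambda)$ if $x<\min T$, and $\Psi=\prod_{z\in T}\lambda/(z+\lambda)$ if $x>\max T$. Since $0\le\Psi\le1$ on $[0,\infty]$, we get
$$|(H-\tilde H)(x)|\le\frac{h(x)}\theta\prod_{z\in T}(1-\theta_z).\tag{16}$$

*ii) Construction.* Let $\eta=\frac18(2/3)^n$. Choose a set $T_0\subset[1,1+\eta]$ of $4n+1$ points and a subset $T_0'$ of $2n+1$ points. Put $T_j=2^jT_0$ and $T_j'=2^jT_0'$ for $j\in\mathbb Z$. Let $H_j\in\mathcal H$, with measure $m_j$, agree with $h$ on $T_j\cup T_{j+1}$. Define
$$\Phi_j(\lambda)=\sum_{A\subset T_j',\ |A|>n}\ \prod_{z\in A}\frac\lambda{z+\lambda}\prod_{z\in T_j'\setminus A}\frac z{z+\lambda}.$$
For $\lambda\ge0$, this is the probability that a majority of independent trials succeed, their success probabilities being $\lambda/(z+\lambda)$. Thus $1\ge\Phi_j\ge\Phi_{j+1}\ge0$ on $[0,\infty]$. Summation by parts shows that, for each integer $J\ge1$, the measure
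$$m=m_{-J}+\sum_{-J<j\le J}\Phi_j\,(m_j-m_{j-1})$$
is nonnegative. Let $H\in\mathcal H$ be the function it represents.

*iii) The error.* Let $\max T_i<x<\min T_{i+1}$ with $|i|\le J$. By (15),
$$H(x)-H_i(x)=\sum_{i<j\le J}\Phi_j(-x)(H_j-H_{j-1})(x)-\sum_{-J<j\le i}(1-\Phi_j(-x))(H_j-H_{j-1})(x).$$

Fix $j$ and use the notation of *i)* with $T=T_j$. Each of $\Phi_j$ and $1-\Phi_j$ is a sum of $4^n$ products. Substituting $\lambda=-x$, we see that the coefficient of $(H_j-H_{j-1})(x)$, in either sum, has modulus at most
$$4^n\theta^{n+1}\prod_{z\in T_j'}(1-\theta_z)^{-1}.$$
Moreover $\theta_z\ge8\theta/9$ for all $z\in T_j$. By (16), the $j$-th term is therefore at most
$$\big[4\theta(1-8\theta/9)^2\big]^nh(x)\le4\theta\,(2/3)^{n-1}h(x)$$
in modulus, since the maximum of the bracket on $[0,1]$ is $2/3$. On each side of $x$, the values of $\theta$ sum to at most $2$. Hence
$$|H(x)-H_i(x)|\le24\,(2/3)^nh(x).$$

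Next apply (16) to $H_i$ and to an interpolant of $h$ on $T_{i+1}\cup\{x\}$, with $T=T_{i+1}$. Here every $\theta_z$ is at least $1/2$, so $|H_i(x)-h(x)|\le2^{-4n}h(x)$.

This proves the estimate between consecutive sets $T_j$. Across the convex hull of a set $T_j$, both $H$ and $h$ vary by a factor at most $1+\eta$, by (14). So the estimate holds on $[2^{-J},2^J]$, with a constant independent of $J$. The masses $m([0,\infty])=H(1)$ are bounded, and a weak* limit point as $J\to\infty$ completes the proof. □

**Theorem 3.6.** *Let $\ell\in\{1,2\}$ and $N\ge1$.*

*i) If $f$ is continuous on $[0,1]$ and $D_N(f)=0$, then*
$$\operatorname{dist}(f,\mathcal C_\ell)\le C\,(2/3)^{N/4}\|f\|.$$

*ii) There is a rational function $f$ with $\|f\|\le1$, $D_N(f)=0$ and $\operatorname{dist}(f,\mathcal C_\ell)\ge e^{-CN}$.*

**Proof.** *i)* We may assume $N\ge7$. Let $n=\lfloor(2N-5)/8\rfloor$, and define $h$ by
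$$f(t)=p_f(t)+w_\ell(t)\,h\Big(\frac t{1-t}\Big),\qquad0<t<1.$$
By Lemma 3.2 *iii)*, $f$ agrees with an element of $\mathcal C_\ell$ at $0$, at $1$ and at any $8n+2$ interior points. By (9), $h$ satisfies the hypothesis of Proposition 3.5. The resulting $H$ defines an element $g\in\mathcal C_\ell$ with
$$|g-f|\le C(2/3)^n|f-p_f|\le2C(2/3)^n\|f\|.$$

*ii)* Let $k=2N+1$ and $\lambda_j=1+j/k$ for $0\le j\le k$. Set
$$f=\sum_{j=1}^k\kappa_{\lambda_j}-4^{-k}\kappa_{\lambda_0},$$
so that $\|f\|\le k+1$.

Let $\sigma$ be a test with at most $k$ atoms $t_i$. Then $\sigma(\kappa_\lambda)=P(\lambda)/\prod_i(\lambda+t_i)$, where $\deg P<k$ and $P\ge0$ on $(0,\infty)$. The $k$-th difference of $P$ vanishes, so
$$P(\lambda_0)\le2^k\sum_{j\ge1}P(\lambda_j).$$
The denominator at $\lambda_j$ is at most $2^k$ times its value at $\lambda_0$. Hence $\sigma(f)\ge0$, and $D_N(f)=0$ by Lemma 3.2 *ii)*.

Now let $s=2k+\ell$, and let $\sigma^*$ be the test with
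$$r_{\sigma^*}(z)=\prod_{j=1}^k(z+\lambda_j)^2\Big/\prod_{i=0}^s(z-i/s).$$
It annihilates $\kappa_{\lambda_1},\dots,\kappa_{\lambda_k}$, and
$$\sigma^*(\kappa_{\lambda_0})\ge\frac{(k!/k^k)^2}{2^{s+1}}\ge\frac{e^{-2k}}{2^{s+1}},\qquad\|\sigma^*\|\le9^k\sum_{i=0}^s\frac{s^s}{i!\,(s-i)!}\le9^k(2e)^s.$$
By (10), $D_\infty(f)\ge e^{-CN}$. It remains to divide $f$ by $k+1$. □

## 4. Applications and Comments

Suppose that $(P)$ is feasible and that its data have the form
$$f_0(x)=c(x)+\sum_{j=1}^s\langle C_j,F_j(A_j(x))\rangle,\qquad F_0(x)=E(x)+\sum_{j=1}^sB_j^TF_j(A_j(x))B_j.$$
Here $c$ is convex, $E$ is convex for the semidefinite ordering, and $C_j\succeq0$. Each $F_j$ is a matrix function on a matrix convex domain, and $A_j$ maps $Q$ affinely into the level $N_j$ of that domain. No convexity is required of the $F_j$.

Let $G_j$ be matrix convex functions with $F_j-r_jI\preceq G_j\preceq F_j$. By Theorem 2.4, they exist exactly when $r_j\ge\rho_\infty(F_j)$. Denote by $(P')$ the convex problem obtained by replacing each $F_j$ by $G_j$.

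**Proposition 4.1.** *Every feasible $\varepsilon$-optimal solution $x^*$ of $(P')$ satisfies*
$$f_0(x^*)\le v_D+\sum_jr_j\operatorname{tr}C_j+\varepsilon,\qquad F_0(x^*)\preceq\sum_jr_jB_j^TB_j.$$
*If $F_j$ is given by an $L_j$-Lipschitz function $f_j$ on $[0,1]$, one can take $r_j\le\rho_{N_j}(f_j)+CL_j2^{-\sqrt{N_j}}$.*

**Proof.** By [4], Lemma 2.2 and Corollary 2.6, there are points $x_i\in Q$ and convex weights $\lambda_i$ with $\sum\lambda_if_0(x_i)=v_D$ and $\sum\lambda_iF_0(x_i)\preceq0$. The data of $(P')$ are convex minorants of those of $(P)$. So $\sum\lambda_ix_i$ is feasible for $(P')$, with value at most $v_D$. The two bounds now follow from $F_j\preceq G_j+r_jI$. The last statement is Theorem 3.4 *i)*. □

These bounds have the form of those in [4], Proposition 2.9. They need neither Assumption (H) nor a nonconvex subproblem. In one variable the relaxation can moreover be written with few linear matrix inequalities, in the spirit of the quadrature approximations of [10].

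**Proposition 4.2.** *Let $f$ be $L$-Lipschitz on $[0,1]$ and let $0<\varepsilon<1/2$. There is a function*
$$g(t)=a+bt+c_0t^2+\sum_{i=1}^k\frac{c_i}{|z_i-t|},\qquad c_i\ge0,\quad z_i\notin[0,1],\quad k\le C\log^2(1/\varepsilon),$$
*such that $f-\rho_\infty(f)-\varepsilon L\le g\le f$ on $[0,1]$.*

**Proof.** We may assume $L=1$ and $f(0)=0$. Take $g_1\in\mathcal C_2$ with $f-\rho_\infty(f)\le g_1\le f$. Then $\|g_1\|\le2$, and the measure $m$ in (9) has mass $H(1)\le8$.

By Carathéodory's theorem there is a nonnegative measure $m'$ with the same mass, at most $2n^2+1$ atoms, and $\int\Pi k_\lambda\,dm'=\int\Pi k_\lambda\,dm$. Let $g_2=p_{g_1}+\int k_\lambda\,dm'$. Since $|k_\lambda|\le1$ when $\ell=2$, we have $\|g_2\|\le10$. Lemma 3.3 gives $|g_1-g_2|\le C2^{-n}$ on $I_n$.

Up to an affine function, each $k_\lambda$ is a nonnegative multiple of $t^2$ or of $1/|z-t|$ with $z\notin[0,1]$. Compose $g_2$ with the increasing affine map of $[0,1]$ onto $I_n$, subtract a constant of order $2^{-n}$, and take $n$ of order $\log(1/\varepsilon)$. □

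By Schur complements, each of the inequalities $T\succeq X^2$ and $T\succeq|z_iI-X|^{-1}$ is one linear matrix inequality. Suppose that all the $F_j$ are Lipschitz functions of one variable, and that $Q$ and the epigraphs of $c$ and $E$ are semidefinite representable. Then the choice of Proposition 4.2 makes $(P')$ a linear semidefinite program, with $O(\log^2(1/\varepsilon))$ additional blocks for each $F_j$.

**Example 4.3.** Let $f(t)=|t|$ on $[-1,1]$, so that $\rho_1(f)=0$. Since $|t|-\frac14\le t^2\le|t|$, we have $\rho_\infty(f)\le\frac14$. After an affine change of interval, the measure
$$\sigma=\tfrac18\big(\delta_{-1}-4\delta_{-1/2}+6\delta_0-4\delta_{1/2}+\delta_1\big)$$
is an elementary test with $\|\sigma\|=2$ and $\sigma(f)=-\frac14$. By Lemma 3.2 *i)*, $\rho_N(f)=\frac14$ for every $N\ge3$. At these sizes, no minorant of $|X|$ on the unit ball that is convex for the semidefinite ordering has a smaller uniform error than $X^2$.

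**Example 4.4.** For general bounded matrix functions of noncommuting variables, no fixed size controls all sizes. On pairs of symmetric contractions, let $-F(X)$ be the orthogonal projection onto the sum of the minimal invariant subspaces of $X$ of dimension greater than $N$. Then $F$ is a matrix function bounded by one, and $\rho_N(F)=0$. Compressing an irreducible pair of size $N+1$ to size one, we get $\rho_{N+1}(F)\ge1$ from Lemma 2.2.

Two points remain open. For several variables, Theorem 2.4 proves that an optimal convex minorant exists but does not compute it. In one variable, Theorems 3.4 and 3.6 determine the orders $\sqrt N$ and $N$ of the exponents, but not the constants in front of them.

## References

[1] J. Agler, J. E. McCarthy, N. J. Young: Operator monotone functions and Löwner functions of several variables, Ann. Math. 176 (2012) 1783–1826.

[2] Y. Ameur, S. Kaijser, S. Silvestrov: Interpolation classes and matrix monotone functions, J. Operator Theory 57 (2007) 409–427.

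[3] J. P. Aubin, I. Ekeland: Estimates of the duality gap in nonconvex optimization, Math. Oper. Res. 1 (1976) 225–245.

[4] A. Auslender: A proximal extension of the column generation method to nonconvex conic optimization providing bounds for the duality gap, J. Convex Analysis 17 (2010) 721–736.

[5] K. Baron, J. Matkowski, K. Nikodem: A sandwich with convexity, Math. Pannon. 5 (1994) 139–144.

[6] R. Bhatia: Matrix Analysis, Springer, New York (1997).

[7] K. R. Davidson, M. Kennedy: Noncommutative Choquet theory, arXiv:1905.08436.

[8] C. Davis: A Schwarz inequality for convex operator functions, Proc. Amer. Math. Soc. 8 (1957) 42–44.

[9] S. J. Dilworth, R. Howard, J. W. Roberts: Extremal approximately convex functions and the best constants in a theorem of Hyers and Ulam, Adv. Math. 172 (2002) 1–14.

[10] H. Fawzi, J. Saunderson, P. A. Parrilo: Semidefinite approximations of the matrix logarithm, Found. Comput. Math. 19 (2019) 259–296.

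[11] F. Hansen, G. Ji, J. Tomiyama: Gaps between classes of matrix monotone functions, Bull. London Math. Soc. 36 (2004) 53–58.

[12] F. Hansen, J. Tomiyama: Differential analysis of matrix convex functions, Linear Algebra Appl. 420 (2007) 102–116.

[13] O. Heinävaara: Characterizing matrix monotonicity of fixed order on general sets, arXiv:1906.06155.

[14] D. H. Hyers, S. M. Ulam: Approximately convex functions, Proc. Amer. Math. Soc. 3 (1952) 821–828.

[15] F. Kraus: Über konvexe Matrixfunktionen, Math. Z. 41 (1936) 18–42.

[16] E. H. Lieb, J. Yngvason: The physics and mathematics of the second law of thermodynamics, Phys. Rep. 310 (1999) 1–96.

[17] K. Löwner: Über monotone Matrixfunktionen, Math. Z. 38 (1934) 177–216.

[18] D. J. Newman: Rational approximation to $|x|$, Michigan Math. J. 11 (1964) 11–14.

[19] G. Sparr: A new proof of Löwner's theorem on monotone matrix functions, Math. Scand. 47 (1980) 266–274.

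[20] V. Strassen: The existence of probability measures with given marginals, Ann. Math. Statist. 36 (1965) 423–439.
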